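\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\nrm}[1]{\Vert #1\Vert_\infty}

\title{The Exact Worst-Case Performance Loss of\\ Advantage Learning with and without Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advantage Learning (AL) enlarges action gaps by penalizing non-greedy actions, and clipped AL limits this penalty in order to converge faster. The performance loss bound that motivated clipping depends on the unknown iterates, while the known convergence rates require an unclipped, linear penalty. In this paper, we determine the exact worst-case loss at every iteration, in terms of an initial error, for every nondecreasing concave penalty that does not exceed the gap. The loss is the root of a scalar recursion, and it has a closed form for AL and for AL clipped at a fixed threshold. When only a bound on the values is assumed, we determine the worst case within a factor of $7$, and within an absolute constant for the original clipped AL operator. For AL from an arbitrary initialization, this removes a horizon factor from the slowly decaying term of the earlier bounds. It also shows that clipping at gap $\tau$, with initial error $D\ge\tau$, can reduce the worst-case loss by a factor of up to $D/\tau$ and never by more.
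\end{abstract}

\section{Introduction}

A large difference between the values of the best action and of the other actions, called the \emph{action gap}, protects a greedy policy from estimation errors \citep{farahmand11}. Advantage Learning (AL) \citep{baird99,bellemare16} enlarges this gap by subtracting a fraction $\alpha$ of it from each Bellman update. However, the same penalty falls on the true optimal action whenever that action is not yet greedy.

\citet{zhang22} quantified this effect. Write $H=1/(1-\gamma)$, let $\Delta_k$ be the gap of the true optimal action at iteration $k$, and let $\pi_{K+1}$ be the policy induced by the $K$-th value function. Their main theorem states that
\begin{equation}\label{eq:source}
\nrm{V^*-V^{\pi_{K+1}}}\le 4H\gamma^{K+1}\Vm+2H\alpha\sum_{k=0}^{K-1}\gamma^{K-k}\nrm{\Delta_k}.
\end{equation}
This led them to clipped AL, which drops the penalty when the gap exceeds a threshold. But $\Delta_k$ is itself produced by the algorithm, so Eq.~\eqref{eq:source} gives no convergence rate. Without a lower bound, it also cannot tell us what the penalty really costs or what clipping saves.

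We answer both questions. We first show that the factor $2H$ in front of the sum in Eq.~\eqref{eq:source} can be deleted (Proposition~\ref{prop:post}). Our main result then eliminates $\Delta_k$ and gives the \emph{exact} worst-case loss for every concave penalty and every $K$ (Theorem~\ref{thm:exact}). The idea is to add up the gaps along an optimal trajectory while the iteration index runs backward. This sum obeys a scalar inequality, and we construct MDPs on which the resulting bound is sharp. We then find the worst case, up to an absolute constant, when the values and the initialization are only assumed to be bounded (Theorem~\ref{thm:bounded}). Finally, we apply these results to clipped AL and compute the action gaps it obtains in return (Section~\ref{sec:clip}).

\section{Related Work}

One line of work allows general penalties but gives no rates. \citet{bellemare16} proved asymptotic convergence for any penalty between zero and $\alpha<1$ times the gap, which covers clipped AL. Munchausen DQN \citep{vieillard20b} caps a soft version of the penalty. \citet{iwaki25} studied bounded penalties and extended Eq.~\eqref{eq:source} to them in the regularized setting. That extension keeps both the factor $2H$ and the dependence on the iterates.

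A second line of work obtains rates for the linear penalty, under which the iteration averages past Bellman updates \citep{kozuno17,kozuno19,smirnova19}. We quote the closest bounds for exact updates and the hard maximum. Let $\mu_K$ be greedy for $Q_K$, and put
\begin{equation}\label{eq:M}
A_n=\sum_{t=0}^{n-1}\alpha^t,\qquad M_K=\frac{1}{A_{K+1}}\sum_{j=0}^K\alpha^{K-j}\gamma^j .
\end{equation}
For any bounded initialization, \citet[Theorem 2]{kozuno17} proved $\nrm{Q^*-Q^{\mu_K}}\le4\gamma HM_K\Vm$. The corresponding term in \citet[Theorem 2]{vieillard20a} is $(1+(1-\alpha)H)A_{K+1}M_K\Vm$. For $\alpha=1$, they obtain $4H\Vm/K$ when the iterates of their scheme are bounded. For the zero initialization, \citet{kozuno22} obtained $2\Vm(\alpha^K+(1-\alpha)\sum_{j=1}^K\alpha^{K-j}\gamma^j)$.

Clipping breaks the averaging identity behind these bounds. To our knowledge, no finite-time rate has been published for clipped AL, and no exact worst case for either method. In the linear case, our results give
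\[
\nrm{Q^*-Q^{\mu_K}}\le\gamma\Vm\min\{4HM_K,\ 9M_K+5H\gamma^K\}
\]
for any bounded initialization. This gains a factor of order $H$ once $H\gamma^K\le M_K$, which eventually holds whenever $\alpha\ge\gamma$.

Two of our tools are borrowed. Lemma~\ref{lem:mono} adapts the monotonicity and shift argument of \citet{liu25} for policy mirror descent; related monotonicity arguments appear in \citet{puterman78} and \citet{bellemare16}. Lemma~\ref{lem:loop} is a variant of the usual chain with a costly self-loop \citep{bertsekas96,scherrer12}.

\section{Preliminaries}

We consider a finite Markov decision process (MDP) $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $\gamma\in(0,1)$ and rewards in $[R_{\min},R_{\max}]$. The set $\Pi$ contains all policies, including non-stationary ones, and $\pi^*$ is a fixed optimal policy that is stationary and deterministic. Inequalities between functions hold pointwise. We write $H_j=\sum_{t=0}^{j-1}\gamma^t$, so $H_0=0$ and $H_j\le H$.

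\subsection{Bellman Operator}

For a sequence $(Q_k)$, define
\[
V_k(s)=\max_aQ_k(s,a),\qquad g_k(s,a)=V_k(s)-Q_k(s,a),\qquad \Delta_k(s)=g_k(s,\pi^*(s)).
\]
The Bellman optimality operator is $\T Q_k=r+\gamma PV_k$. For a stationary policy $\pi$, let $\T_\pi V=r_\pi+\gamma P_\pi V$. We study two policies: $\mu_k$ is greedy for $Q_k$, and $\pi_{k+1}$ is greedy for $\T Q_k$, as in Eq.~\eqref{eq:source}. Ties are broken arbitrarily. Some results assume
\begin{equation}\label{eq:B}
\nrm{Q_0}\le\Vm\quad\text{and}\quad\nrm{V^\pi}\le\Vm\ \text{ for all }\pi\in\Pi.\tag{B}
\end{equation}

\subsection{Advantage Learning}

We describe a gap-increasing method by the largest penalty it may apply to a given gap.

\begin{definition}[envelope]
An envelope is a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(g)\le g$. A $\psi$-sequence is any sequence satisfying
\[
Q_{k+1}=\T Q_k-\phi_k,\qquad 0\le\phi_k(s,a)\le\psi(g_k(s,a)).
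\]
\end{definition}

Every envelope vanishes at $0$ and is $1$-Lipschitz. The penalty $\phi_k$ may depend on the whole history. Lower bounds require that the allowed penalty is actually used.

\begin{definition}[attaining an envelope]
An update rule attains $\psi$ if it produces $\psi$-sequences and, for some $\tau\in(0,\infty]$, we have $\psi(g)=\psi(\min\{g,\tau\})$ for all $g$, and $\phi_k=\psi(g_k)$ wherever $g_k\le\tau$.
\end{definition}

The rule $\phi_k=\psi(g_k)$ always attains $\psi$. This includes value iteration ($\psi=0$), AL ($\psi(g)=\alpha g$) and the bounded penalty $\alpha\tanh g$. The envelope
\[
\psi_{\alpha,\tau}(g)=\alpha\min\{g,\tau\}
\]
is attained both by \emph{capped AL}, $\phi_k=\psi_{\alpha,\tau}(g_k)$, and by \emph{fixed-threshold clipped AL}, $\phi_k=\alpha g_k\,\mathbb I[g_k\le\tau]$. The clipped AL of \citet[Eq.~(5)]{zhang22} has a moving threshold, with parameters $c\in(0,1)$ and $Q_l$:
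\begin{equation}\label{eq:clip}
\phi_k(s,a)=\alpha g_k(s,a)\,\mathbb I\big[g_k(s,a)\le(1-c)(V_k(s)-Q_l)\big].
\end{equation}

\section{Exact Performance Loss of AL and Its Variants}

We begin with a direct improvement of Eq.~\eqref{eq:source} (proof in Appendix~\ref{app:post}).

\begin{proposition}\label{prop:post}
If $\nrm{V_0}\le\Vm$ and $\nrm{V^\pi}\le\Vm$ for all $\pi\in\Pi$, then every $\psi$-sequence satisfies
\[
\nrm{V^*-V^{\pi_{K+1}}}\le4H\gamma^{K+1}\Vm+\sum_{k=0}^{K-1}\gamma^{K-k}\psi(\nrm{\Delta_k}).
\]
\end{proposition}

For AL with $\gamma=0.99$, the second term is $200$ times smaller than in Eq.~\eqref{eq:source}. To obtain a rate, we still have to eliminate $\Delta_k$. We measure the initial error by
\begin{equation}\label{eq:D}
D_0=\max_s\big[V^*(s)-Q_0(s,\pi^*(s))\big]+\kappa,\qquad \kappa=H\max_s\,(V_0-\T_{\mu_0}V_0)(s).
\end{equation}
Lemma~\ref{lem:mono} implies $D_0\ge0$. Directly from the definition, $D_0\le\nrm{Q^*-Q_0}$ if $Q_0\le\T Q_0$, and $D_0\le H(R_{\max}-R_{\min})$ if $Q_0$ is constant. Under \eqref{eq:B}, Eq.~\eqref{eq:kappa} gives $D_0\le4H\Vm$.

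\begin{definition}[loss function]\label{def:L}
Set $\psi(b)=0$ for $b<0$. For $D\ge0$ and $x\in\mathbb R$, let
\begin{equation}\label{eq:rec}
b_0=D-x,\qquad H_{j+1}\,b_j=\gamma^jD-x+H_j\,\psi(b_{j-1})\quad(j\ge1).
\end{equation}
We define $\Lambda^\psi_K(D)$ as the unique $x$ for which $b_K=0$.
\end{definition}

Lemma~\ref{lem:L} shows that this root exists and is unique. Our main result identifies it as the worst-case loss (proof in Appendix~\ref{app:exact}).

\begin{thm}\label{thm:exact}
For every envelope $\psi$, every $\psi$-sequence and every $K\ge0$,
\[
\nrm{V^*-V^{\mu_K}}\le\Lambda^\psi_K(D_0),\qquad \nrm{V^*-V^{\pi_{K+1}}}\le\gamma\Lambda^\psi_K(D_0).
\]
Both bounds are exact. For every rule that attains $\psi$ and every $D>0$,
\[
\sup\nrm{V^*-V^{\mu_K}}=\Lambda^\psi_K(D),\qquad \sup\nrm{V^*-V^{\pi_{K+1}}}=\gamma\Lambda^\psi_K(D),
\]
where the suprema range over MDPs with discount $\gamma$ and initializations with $D_0\le D$. Deterministic MDPs with two actions and $O((K+1)^2)$ states suffice, however ties are broken.
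\end{thm}

In Eq.~\eqref{eq:rec}, $b_j$ bounds the average gap of the optimal actions along a trajectory. At iteration $j$, the initial error adds at most $\gamma^jD$ to the total gap, and the penalty carries over at most $H_j\psi(b_{j-1})$. Sustaining a value error $x$ uses up an amount $x$. Since gaps are nonnegative, this error can last until iteration $K$ only if $b_K\ge0$.

\paragraph{A Worst-Case Chain.} The lower bound uses a chain $s_0,s_1,\dots$ on which moving forward is optimal, while each state has an exit that loses $x$. We choose the initial values behind the exits so that the gap of the forward action at $s_i$ in iteration $k$ depends only on $i+k$. The gaps being averaged are then all equal, which is the equality case of Jensen's inequality. They are also kept at most $\tau$, so clipping never removes their penalty.

\medskip
Under \eqref{eq:B} alone, $D_0$ may be of order $H\Vm$. The next theorem shows that this factor $H$ affects only a term that decays as $\gamma^K$ (proof in Appendix~\ref{app:bounded}).

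\begin{thm}\label{thm:bounded}
Let $U_K=\Lambda_K^\psi(9\Vm)+5H\gamma^K\Vm$. Under \eqref{eq:B}, every $\psi$-sequence satisfies
\[
\nrm{V^*-V^{\mu_K}}\le U_K,\qquad\nrm{V^*-V^{\pi_{K+1}}}\le\min\{2\Vm,\ \gamma U_K\}.
\]
For every rule that attains $\psi$, and for all $\gamma$ and $K$, the supremum of $\nrm{V^*-V^{\pi_{K+1}}}$ under \eqref{eq:B} is at least $\frac17\min\{2\Vm,\gamma U_K\}$.
\end{thm}

\section{Consequences for Clipped Advantage Learning}\label{sec:clip}

We now solve the recursion for clipped penalties, and then compare the loss with the action gap. The proofs are in Appendix~\ref{app:clip}.

\subsection{Convergence Rate}

Write $\Lambda_K(D,\tau)$ for $\Lambda_K^\psi(D)$ with $\psi=\psi_{\alpha,\tau}$.

\begin{corollary}\label{cor:closed}
Let $\alpha\in(0,1]$ and $\tau\in(0,\infty)$. For AL, $\Lambda_K^\psi(D)=DM_K$. For capped AL and for fixed-threshold clipped AL,
\begin{equation}\label{eq:closed}
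\Lambda_K(D,\tau)=\min_{0\le m\le K}\ \frac{D\sum_{j=m}^K\alpha^{K-j}\gamma^j+\alpha^{K-m+1}\tau H_m}{A_{K-m+1}} .
\end{equation}
Moreover, $\min\{D,\tau\}M_K\le\Lambda_K(D,\tau)\le DM_K$. If $\alpha=1$ and $\tau\le D$, then $\Lambda_K(D,\tau)/(DM_K)\to\tau/D$ as $K\to\infty$.
\end{corollary}

Thus clipping at $\tau\le D$ gains at most a factor $D/\tau$, and this factor can be approached. Since $M_K^{1/K}\to\max\{\alpha,\gamma\}$, no positive threshold changes the exponential rate of the worst-case loss. The same formula describes the moving threshold up to absolute constants.

\begin{corollary}\label{cor:clip}
Consider the clipped AL of Eq.~\eqref{eq:clip} with $\alpha\in(0,1)$ and $Q_l\le0$. Put
\[
\tau=(1-c)(\Vm-Q_l),\qquad\mathcal E_K=\min\big\{\Vm,\ \gamma\Lambda_K(\Vm,\tau)+H\gamma^{K+1}\Vm\big\}.
\]
The supremum of $\nrm{V^*-V^{\pi_{K+1}}}$ under \eqref{eq:B} lies between $\frac25\mathcal E_K$ and $9\mathcal E_K$. For $0<\varepsilon\le\Vm$, it is at most $\varepsilon$ whenever
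\[
K\ge\Big\lceil H\ln\frac{28H\Vm}{\varepsilon}\Big\rceil+\frac1{1-\alpha}\ln\Big(1+\frac{6(1-\alpha)H\tau}{\varepsilon}\Big).
\]
\end{corollary}

The first term has the order of the usual iteration count for value iteration. The second is the cost of increasing the gap, and it is at most $6H\tau/\varepsilon$ however close $\alpha$ is to $1$.

\subsection{Balance between Action Gap and Performance Loss}

Let $G(s,a)=\liminf_kg_k(s,a)$ and $G^*(s,a)=V^*(s)-Q^*(s,a)$. For clipped AL, Theorem~2 of \citet{zhang22} places $G$ between $G^*$ and the AL gap $G^*/(1-\alpha)$. We show that, apart from one boundary case, $G$ equals one of these two values. We also show that capping is the best concave way to reach a prescribed gap.

\begin{thm}\label{thm:gap}
Let $\alpha\in(0,1)$ and $\tau\in(0,\infty)$.
\begin{enumerate}
\item For Eq.~\eqref{eq:clip}, put $\tau^*(s)=(1-c)(V^*(s)-Q_l)$. Then $G=G^*/(1-\alpha)$ wherever $G^*<(1-\alpha)\tau^*$, and $G=G^*$ wherever $G^*>(1-\alpha)\tau^*$.
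\item For capped AL, $g_k\to\min\{G^*/(1-\alpha),\ G^*+\alpha\tau\}$. In particular, a true gap $(1-\alpha)\tau$ is raised to $\tau$.
\item Let $\psi$ be an envelope. Suppose that, in some run of the rule $\phi_k=\psi(g_k)$, a pair with $G^*\le(1-\alpha)\tau$ has $G\ge\tau$. Then $\Lambda_K^\psi(D)\ge\Lambda_K(D,\tau)$ for all $K$ and $D$.
\end{enumerate}
\end{thm}

By Corollary~\ref{cor:closed}, dropping the penalty above a fixed threshold has exactly the same worst-case loss as capping it there. Capping also enlarges every positive gap.

\section{Conclusion}

We have determined the exact worst-case loss of value iteration with a concave gap penalty. This replaces a bound that depends on the iterates by explicit, matching upper and lower bounds for AL and clipped AL, and it measures what clipping can save.

The results concern exact tabular updates. The hard instances depend on $K$ and use non-constant initial values, so a fixed MDP or the zero initialization may converge faster. For the moving threshold, the bounds match only up to constants. A sharp analysis of clipping under sampling errors is left for future work.

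\appendix
\section{Theorem Proofs}

\subsection{Proof of Proposition \ref{prop:post}}\label{app:post}

\begin{lemma}\label{lem:mono}
For a $\psi$-sequence, let $L_k=V_k-\gamma^k\kappa$. Then $L_k\le L_{k+1}$ and $L_k\le V^{\mu_k}\le V^*$. Moreover,
\[
\nrm{V^*-V^{\mu_k}}\le\nrm{V^*-L_k},\qquad\nrm{V^*-V^{\pi_{k+1}}}\le\gamma\nrm{V^*-L_k}.
\]
\end{lemma}

\begin{proof}
The penalty is nonnegative and vanishes on greedy actions, so $\T_{\mu_k}V_k\le V_{k+1}\le\T_{\mu_{k+1}}V_k$. Subtracting $\gamma^{k+1}\kappa$ gives
\[
\T_{\mu_k}L_k\le L_{k+1}\le\T_{\mu_{k+1}}L_k .
\]
The definition of $\kappa$ gives $L_0\le\T_{\mu_0}L_0$. If $L_k\le\T_{\mu_k}L_k$, then $L_k\le L_{k+1}$, and hence $L_{k+1}\le\T_{\mu_{k+1}}L_{k+1}$. By induction, these inequalities hold for all $k$. Applying $\T_{\mu_k}$ repeatedly yields $L_k\le V^{\mu_k}$.

Since $L_k$ and $V_k$ differ by a constant, $\pi_{k+1}$ maximizes $\T_\pi L_k$. Thus $\T_{\pi_{k+1}}L_k\ge\T_{\mu_k}L_k\ge L_k$, and applying $\T_{\pi_{k+1}}$ repeatedly yields
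\[
V^{\pi_{k+1}}\ge\T_{\pi_{k+1}}L_k\ge\T_{\pi^*}L_k=V^*-\gamma P_{\pi^*}(V^*-L_k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:id}
Fix a $\psi$-sequence. Let $X_t=(S_t,a_t)$ be the trajectory from $S_0=s$ of a Markov policy $\nu$, which may be non-stationary. Put $C_{-1}=0$ and
\[
J_k=\E\Big[\sum_{t=0}^{k-1}\gamma^tr(X_t)+\gamma^kQ_0(X_k)\Big],\quad B_k=\E\sum_{t=0}^k\gamma^tg_{k-t}(X_t),\quad C_k=\E\sum_{t=0}^k\gamma^t\phi_{k-t}(X_t).
\]
Then for all $k\ge0$,
\begin{equation}\label{eq:id}
V_k(s)=J_k+B_k-C_{k-1},\qquad 0\le C_k\le H_{k+1}\,\psi(B_k/H_{k+1})\le B_k .
\end{equation}
\end{lemma}

\begin{proof}
For $t<k$, the update rule gives
\[
\E V_{k-t}(S_t)=\E\big[g_{k-t}(X_t)+r(X_t)-\phi_{k-t-1}(X_t)\big]+\gamma\,\E V_{k-t-1}(S_{t+1}).
\]
Multiply by $\gamma^t$, sum over $t<k$, and use $V_0(S_k)=g_0(X_k)+Q_0(X_k)$. This proves the identity. The bound on $C_k$ follows from Jensen's inequality, since the weights $\gamma^0,\dots,\gamma^k$ sum to $H_{k+1}$.
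\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:post}]
From $V_0-\T_{\mu_0}V_0=(I-\gamma P_{\mu_0})(V_0-V^{\mu_0})$ we get
\begin{equation}\label{eq:kappa}
\kappa\le2(1+\gamma)H\Vm=(4H-2)\Vm .
\end{equation}
Apply Lemma~\ref{lem:id} with $\nu=\pi^*$. Keeping only the term $t=K$ of $B_K$ gives
\[
J_K+B_K\ge V^*(s)-\gamma^K\E(V^*-V_0)(S_K)\ge V^*(s)-2\gamma^K\Vm .
\]
Therefore
\[
V^*(s)-L_K(s)\le4H\gamma^K\Vm+C_{K-1}\le4H\gamma^K\Vm+\sum_{k=0}^{K-1}\gamma^{K-1-k}\psi(\nrm{\Delta_k}).
\]
Lemma~\ref{lem:mono} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{lemma}\label{lem:L}
The root $\Lambda_K^\psi(D)$ exists, is unique, and lies in $[\gamma^KD,D]$. If $x\le\Lambda_K^\psi(D)$, then $b_0,\dots,b_K\ge0$, and these inequalities are strict if $x<\Lambda_K^\psi(D)$. The root is nondecreasing in $D$ and in $\psi$, and $\Lambda_K^\psi(\lambda D)\le\lambda\Lambda_K^\psi(D)$ for $\lambda\ge1$.
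\end{lemma}

\begin{proof}
By induction, each $b_j$ is continuous and strictly decreasing in $x$, and nondecreasing in $D$ and $\psi$. At $x=\gamma^KD$ we have $b_K\ge0$, while at $x=D$ every $b_j$ is at most $0$. This gives existence, uniqueness, the range and monotonicity.

If $b_j<0$, then $x>\gamma^jD$ and $\psi(b_j)=0$, so $b_{j+1}<0$. Thus $b_K\ge0$ forces $b_0,\dots,b_K\ge0$. The strict version follows because each $b_j$ is strictly decreasing in $x$.

Finally, concavity gives $\psi(\lambda b)\le\lambda\psi(b)$. By induction, the value of $b_j$ at $(\lambda x,\lambda D)$ is at most $\lambda$ times its value at $(x,D)$. Take $j=K$ and $x=\Lambda_K^\psi(D)$.
\end{proof}

The next lemma gives the upper bounds in both Theorem~\ref{thm:exact} and Theorem~\ref{thm:bounded}.

\begin{lemma}\label{lem:comp}
Consider a $\psi$-sequence with $V^*(s')-Q_0(s',\pi^*(s'))\le d$ for all $s'$. Suppose that $d+d'\ge0$ and that some state $s$ satisfies
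\[
V^*(s)-V_j(s)\ge x-\gamma^jd'\qquad(0\le j\le K).
\]
Then $x\le\Lambda_K^\psi(d+d')$.
\end{lemma}

\begin{proof}
Let $D=d+d'$ and apply Lemma~\ref{lem:id} with $\nu=\pi^*$. Since $J_j\ge V^*(s)-\gamma^jd$,
\[
B_j=V_j(s)-J_j+C_{j-1}\le\gamma^jD-x+C_{j-1}.
\]
Hence $B_0\le b_0$, and $B_j\le\gamma^jD-x+H_j\psi(B_{j-1}/H_j)$ for $1\le j\le K$. As $\psi$ is nondecreasing, induction gives $B_j\le H_{j+1}b_j$. Since $B_K\ge0$, we have $b_K\ge0$, which means $x\le\Lambda_K^\psi(D)$.
\end{proof}

We now construct the worst-case chain.

\begin{lemma}\label{lem:hard}
Let $\psi$ be an envelope with $\psi(g)=\psi(\min\{g,\tau\})$, where $\tau\in(0,\infty]$. Let $v\in\mathbb R$ and $0<y<x<\Lambda_K^\psi(D)$. There are a deterministic two-action MDP with $O((K+1)^2)$ states and an initialization $Q_0$ such that:
\begin{enumerate}
\item all entries of $Hr$ and $Q_0$ lie in $[v-D,v]$, and $\kappa=0$, so that $D_0\le D$;
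\item if $0\le\phi_k\le g_k$, and $\phi_k=\psi(g_k)$ wherever $g_k\le\tau$, then
\[
\nrm{V^*-V^{\mu_K}}\ge x,\qquad\nrm{V^*-V^{\pi_{K+1}}}\ge\gamma y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We take $v=0$. For general $v$, add $(1-\gamma)v$ to all rewards and $v$ to $Q_0$. This adds $v$ to every value computed below and leaves the gaps unchanged.

\emph{Step 1: the scalar sequence.} By Lemma~\ref{lem:L}, $b_0,\dots,b_K>0$. Put
\[
f(b)=\psi(b)-(1-\gamma)x,\qquad\Gamma_j=\gamma^{-j}H_j=\sum_{t=1}^j\gamma^{-t}.
\]
On $[0,\infty)$, the function $f$ is nondecreasing and $1$-Lipschitz, and $f(b)\le b$. Since $\gamma^jD-x=\gamma^jb_0-H_j(1-\gamma)x$, Eq.~\eqref{eq:rec} becomes
\[
(1+\Gamma_j)\,b_j=b_0+\Gamma_jf(b_{j-1}),
\]
which is a scalar anchored iteration in the sense of \citet{halpern67}. With $z_j=b_j-f(b_{j-1})$ for $1\le j\le K$, it gives
\begin{equation}\label{eq:z}
\Gamma_jz_j=b_0-b_j,\qquad(1+\Gamma_j)z_j=b_0-f(b_{j-1}).
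\end{equation}
In particular, $b_0-b_j=\frac{\Gamma_j}{1+\Gamma_j}(b_0-f(b_{j-1}))$. The first factor increases with $j$, $f$ is nondecreasing, and $b_0-f(b_0)\ge0$. By induction, $(b_j)$ is therefore nonincreasing, and $z_j\ge0$.

We claim that $(z_j)$ is also nonincreasing. Set $z_0=z_1$, so that the first identity in \eqref{eq:z} also holds for $j=0$. If $z_j\le z_{j-1}$ and $1\le j<K$, then
\begin{align*}
(1+\Gamma_{j+1})z_{j+1}-(1+\Gamma_j)z_j&=f(b_{j-1})-f(b_j)\le b_{j-1}-b_j=\Gamma_jz_j-\Gamma_{j-1}z_{j-1}\\
&\le(\Gamma_j-\Gamma_{j-1})z_j\le(\Gamma_{j+1}-\Gamma_j)z_j .
\end{align*}
Hence $z_{j+1}\le z_j$, which proves the claim.

\emph{Step 2: truncation.} Let $\beta_j=\min\{b_j,\tau\}>0$ for $0\le j\le K$, so that $f(\beta_j)=f(b_j)$. For $1\le j\le K$, let
\[
\zeta_j=\beta_j-f(\beta_{j-1})\le z_j .
\]
The indices with $b_j\ge\tau$ come first, and for them $\zeta_j=\tau-f(\tau)\ge0$. For the remaining indices $\zeta_j=z_j\le b_j-f(b_j)$, which is at most $\tau-f(\tau)$ if $\tau$ is finite. So $(\zeta_j)$ is nonnegative and nonincreasing. Extend it by $\zeta_{K+1}=0$ and $\zeta_0=\zeta_1$. By Eq.~\eqref{eq:z} and $\Gamma_0=0$,
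\begin{equation}\label{eq:range}
x+\Gamma_j\zeta_j+\beta_j\le x+(b_0-b_j)+b_j=D\qquad(0\le j\le K).
\end{equation}

\emph{Step 3: the MDP.} The two actions are \textsf{go} and \textsf{exit}.
\begin{itemize}
\item At $s_i$, for $0\le i\le K$, \textsf{go} leads to $s_{i+1}$ with reward $0$, and \textsf{exit} leads to $e_{i,1}$ with reward $-(1-\gamma)x$. The initial values are
\[
Q_0(s_i,\textsf{exit})=-x-\Gamma_i\zeta_i,\qquad Q_0(s_i,\textsf{go})=-x-\Gamma_i\zeta_i-\beta_i .
\]
The state $s_{K+1}$ is absorbing, with reward $0$ and initial value $0$.
\item For $0\le i\le K$, the states $e_{i,1},\dots,e_{i,K+1-i}$ form a path whose last state is absorbing. All their rewards are $-(1-\gamma)x$, and $Q_0(e_{i,k},\cdot)=-x-\gamma^{-k}\Gamma_i\zeta_{i+k}$.
\item At a root state $o$, both rewards are $0$ and $Q_0(o,\cdot)=-D$. Here \textsf{go} leads to $s_0$, and \textsf{exit} leads to an absorbing state $o'$ with reward $-(1-\gamma)y$ and initial value $-y$.
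\end{itemize}
Outside $o,s_0,\dots,s_K$, the two actions are identical and have the same initial value. Their gaps and penalties therefore remain zero.

The entries of $Hr$ lie in $[-D,0]$. So do those of $Q_0$, by Eq.~\eqref{eq:range} and $\gamma^{-k}\Gamma_i\le\Gamma_{i+k}$. The policy $\mu_0$ exits at $s_0,\dots,s_K$. Because $(\zeta_j)$ is nonincreasing, $V_0\le\T_{\mu_0}V_0$ at these states and along the paths. The inequality also holds at $o$, and it is an equality at absorbing states. Thus $\kappa=0$, which proves the first assertion.

\emph{Step 4: the iterates.} We show by induction on $k$ that, whenever $j=i+k\le K$,
\begin{equation}\label{eq:iter}
Q_k(s_i,\textsf{exit})=-x-\Gamma_i\zeta_j,\qquad Q_k(s_i,\textsf{go})=-x-\Gamma_i\zeta_j-\beta_j .
\end{equation}
For $k=0$ this is the initialization. Let $k\ge1$. At iteration $k-1$, \textsf{exit} is greedy at $s_i$ and is not penalized, so
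\[
Q_k(s_i,\textsf{exit})=-(1-\gamma^k)x+\gamma^kV_0(e_{i,k})=-x-\Gamma_i\zeta_j .
\]
At that iteration \textsf{go} has gap $\beta_{j-1}\le\tau$, so its penalty is $\psi(\beta_{j-1})$. Using $\gamma\Gamma_{i+1}=1+\Gamma_i$ and $\zeta_j+\psi(\beta_{j-1})=\beta_j+(1-\gamma)x$, we get
\[
Q_k(s_i,\textsf{go})=\gamma(-x-\Gamma_{i+1}\zeta_j)-\psi(\beta_{j-1})=-x-\Gamma_i\zeta_j-\beta_j .
\]
This proves Eq.~\eqref{eq:iter}.

We have $V^*(s_0)=V^*(o)=0$. Since $\beta_K>0$, the policy $\mu_K$ exits at $s_0$ and loses $x$. Since $V_K(s_0)=-x<-y=V_K(o')$, the policy $\pi_{K+1}$ exits at $o$ and loses $\gamma y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Fix $s$ and let $x=V^*(s)-L_K(s)$. For $j\le K$, the inequality $L_j\le L_K$ gives $V^*(s)-V_j(s)\ge x-\gamma^j\kappa$. Lemma~\ref{lem:comp} with $d=D_0-\kappa$ and $d'=\kappa$ yields
\begin{equation}\label{eq:value}
0\le V^*-L_K\le\Lambda_K^\psi(D_0).
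\end{equation}
The upper bounds follow from Lemma~\ref{lem:mono} and the monotonicity of $\Lambda_K^\psi$. The lower bounds follow from Lemma~\ref{lem:hard} as $x$ and $y$ increase to $\Lambda_K^\psi(D)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

Lemma~\ref{lem:mono} allows the values to fall by an amount of order $H\gamma^j\Vm$ after iteration $j$. We need a stronger estimate.

\begin{lemma}\label{lem:almost}
Under \eqref{eq:B}, every $\psi$-sequence satisfies
\[
V_j\le V_K+7\gamma^j\Vm+4\gamma^K\Vm\ln H\qquad(0\le j\le K).
\]
\end{lemma}

\begin{proof}
The case $j=K$ is trivial. Fix $s$, let $u_k=V_k(s)+2\gamma^k\Vm$, and let $\bar u_i$ be the mean of $u_i,\dots,u_K$.

For $i<K$, apply Lemma~\ref{lem:id} to the policy $\nu$ that plays $\mu_i,\mu_{i-1},\dots,\mu_0$ and then repeats $\mu_0$. For this policy $B_i=0$. Assumption \eqref{eq:B} gives $|J_k-V^\nu(s)|\le2\gamma^k\Vm$ for all $k$. By Eq.~\eqref{eq:id},
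\[
V_i(s)\le J_i,\qquad\sum_{k=i+1}^K\big(V_k(s)-J_k\big)\ge\sum_{k=i+1}^K(B_k-B_{k-1})=B_K\ge0 .
\]
The first inequality gives $V_i(s)\le V^\nu(s)+2\gamma^i\Vm$, and the second gives $V^\nu(s)\le\bar u_{i+1}$. Therefore, for every $i<K$,
\[
V_i(s)\le\bar u_{i+1}+2\gamma^i\Vm,\qquad\bar u_i-\bar u_{i+1}=\frac{u_i-\bar u_{i+1}}{K-i+1}\le\frac{4\gamma^i\Vm}{K-i+1}.
\]
Use the first of these with $i=j$, and sum the second over $j<i<K$:
\begin{equation}\label{eq:harm}
V_j(s)\le V_K(s)+2(\gamma^j+\gamma^K)\Vm+4\Vm\sum_{i=j+1}^{K-1}\frac{\gamma^i}{K-i+1}.
\end{equation}
Let $N=K-j$. By convexity, $\gamma^i\le\gamma^K+\frac{K-i}N(\gamma^j-\gamma^K)$, so the sum is at most $\gamma^K\ln N+\gamma^j-\gamma^K$. Since $\gamma\le e^{-1/H}$,
\[
\ln(N/H)\le N/H-1\le e^{N/H-2}\le\gamma^{-N}/4 .
\]
The sum is thus at most $\gamma^K\ln H+\frac54\gamma^j-\gamma^K$. Substituting this into Eq.~\eqref{eq:harm} proves the lemma.
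\end{proof}

\begin{lemma}\label{lem:loop}
For every rule with $0\le\phi_k\le g_k$, the supremum of $\nrm{V^*-V^{\pi_{K+1}}}$ under \eqref{eq:B} is at least $\min\{1,2H\gamma^{K+1}\}\Vm$.
\end{lemma}

\begin{proof}
Take a path $s_0\to\dots\to s_{K+1}$ with zero rewards, whose last state is absorbing. At $s_0$, add a self-loop with reward $-\ell$, where $0<\ell<\min\{1/H,2\gamma^{K+1}\}\Vm$. Let $Q_0$ equal $\Vm$ at $s_K$, $-\Vm$ at $s_{K+1}$, and $0$ elsewhere. Then \eqref{eq:B} holds.

By induction on $k\le K$, the forward action at $s_0$ is greedy and has value $\gamma^kV_0(s_k)\ge0$. Indeed, for $1\le k\le K$ it is not penalized, while the self-loop has value at most $-\ell+\gamma V_{k-1}(s_0)=-\ell$. Hence $V_K(s_0)=\gamma^K\Vm$, whereas $V_K(s_1)=-\gamma^K\Vm$. So $\pi_{K+1}$ takes the self-loop and loses $H\ell$. Let $\ell$ increase to its upper limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
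By Lemma~\ref{lem:almost}, we may apply Lemma~\ref{lem:comp} with
\[
d=2\Vm,\qquad d'=7\Vm,\qquad x=V^*(s)-V_K(s)-4\gamma^K\Vm\ln H .
\]
Together with Eq.~\eqref{eq:kappa}, this gives
\[
V^*-L_K\le\Lambda_K^\psi(9\Vm)+(4\ln H+4H-2)\gamma^K\Vm\le U_K,
\]
where we used $4\ln H-H\le4\ln4-4<2$. The upper bounds follow from Lemma~\ref{lem:mono} and the trivial bound $2\Vm$.

Let $W$ be the supremum in the statement. Lemma~\ref{lem:hard} with $v=\Vm$ and $D=2\Vm$, followed by Lemma~\ref{lem:L}, gives
\[
W\ge\gamma\Lambda_K^\psi(2\Vm)\ge\tfrac29\gamma\Lambda_K^\psi(9\Vm).
\]
If $2H\gamma^{K+1}\ge1$, then $W\ge\Vm$ by Lemma~\ref{lem:loop}. Otherwise that lemma gives $W\ge2H\gamma^{K+1}\Vm$, and so $\gamma U_K\le\frac92W+\frac52W=7W$.
\end{proof}

\subsection{Proofs of the Corollaries and Theorem \ref{thm:gap}}\label{app:clip}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
Take $x$ to be the root in Definition~\ref{def:L}. By Lemma~\ref{lem:L}, $w_j=H_{j+1}b_j\ge0$ for $j\le K$. For AL, $w_j=\gamma^jD-x+\alpha w_{j-1}$, and $w_K=0$ gives $x=DM_K$. For $\psi_{\alpha,\tau}$,
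\[
w_j=\gamma^jD-x+\alpha\min\{w_{j-1},\tau H_j\}.
\]
Unrolling this recursion gives
\[
0=w_K=\min_{0\le m\le K}\Big[\sum_{j=m}^K\alpha^{K-j}(\gamma^jD-x)+\alpha^{K-m+1}\tau H_m\Big],
\]
which is equivalent to Eq.~\eqref{eq:closed}.

The term $m=0$ in Eq.~\eqref{eq:closed} equals $DM_K$, which gives the upper bound. For the lower bound, let $d=\min\{D,\tau\}$. With initial error $d$ and $x\ge0$, induction gives $b_j\le d\le\tau$, so the recursion coincides with that of AL. Hence $\Lambda_K(D,\tau)\ge\Lambda_K(d,\tau)=dM_K$.

If $\alpha=1$, then $KM_K\to H$, and the choice $m=\lceil\sqrt K\rceil$ gives $\limsup_KK\Lambda_K(D,\tau)\le\tau H$. Combined with the lower bound, this proves the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clip}]
Let $W$ be the supremum. From $Q_{k+1}\le\T Q_k$ we get $V_k\le V^*+2\gamma^k\Vm\le3\Vm$. As $Q_l\le0$, the threshold in Eq.~\eqref{eq:clip} is at most $3\tau$, so clipped AL produces $\psi_{\alpha,3\tau}$-sequences. Eq.~\eqref{eq:closed} is nondecreasing and jointly homogeneous in $(D,\tau)$. Hence $\Lambda_K(9\Vm,3\tau)\le9\Lambda_K(\Vm,\tau)$, and Theorem~\ref{thm:bounded} gives $W\le9\mathcal E_K$.

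For the lower bound, use Lemma~\ref{lem:hard} with $\psi_{\alpha,\tau/2}$, threshold $\tau/2$, $v=\Vm$ and $D=\Vm/2$. On this instance $\kappa=0$, so Lemma~\ref{lem:mono} gives $V_k\ge V_0\ge\Vm/2$. The threshold in Eq.~\eqref{eq:clip} is thus always at least $\tau/2$, and the second assertion of Lemma~\ref{lem:hard} applies. It gives
\[
W\ge\gamma\Lambda_K(\Vm/2,\tau/2)=\tfrac12\gamma\Lambda_K(\Vm,\tau).
\]
By Lemma~\ref{lem:loop}, either $W\ge\Vm$ or $W\ge2H\gamma^{K+1}\Vm$. In both cases $\mathcal E_K\le\frac52W$.

For the iteration count, take $m=\lceil H\ln(28H\Vm/\varepsilon)\rceil$ in Eq.~\eqref{eq:closed} and let $n=K-m+1$. Theorem~\ref{thm:bounded} gives
\[
W\le14H\gamma^m\Vm+3\tau H\frac{\alpha^n}{A_n}\le\frac\varepsilon2+\frac{3\tau H(1-\alpha)}{e^{(1-\alpha)n}-1}\le\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Each rule in the statement produces $\psi$-sequences for the envelope $\psi(g)=g$. So Eq.~\eqref{eq:value} and Corollary~\ref{cor:closed} with $\alpha=1$ give $V_k\to V^*$. At any fixed pair $(s,a)$, we therefore have
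\begin{equation}\label{eq:gap}
g_{k+1}=V_{k+1}-\T Q_k+\phi_k=G^*+\phi_k+o(1).
\end{equation}

1. The threshold converges to $\tau^*$. If $G^*<(1-\alpha)\tau^*$, then $\phi_k\le\alpha g_k$ gives $\limsup_kg_k\le G^*/(1-\alpha)<\tau^*$. Clipping eventually stops, and $g_k\to G^*/(1-\alpha)$. Now let $G^*>(1-\alpha)\tau^*$. If clipping eventually stopped, $g_k$ would converge to $G^*/(1-\alpha)>\tau^*$ and would be clipped again. Thus $\phi_k=0$ infinitely often. Since $\phi_k\ge0$, Eq.~\eqref{eq:gap} gives $G=G^*$.

2. The map $g\mapsto G^*+\alpha\min\{g,\tau\}$ is an $\alpha$-contraction whose fixed point is the stated limit. The vanishing error in Eq.~\eqref{eq:gap} does not affect convergence to it.

3. Suppose that $\psi(\tau)<\alpha\tau$. By continuity, $\tau'-\psi(\tau')>G^*$ for some $\tau'\in(0,\tau)$. Since $G\ge\tau$, we have $g_k\ge\tau'$ for all large $k$. As $g-\psi(g)$ is nondecreasing, Eq.~\eqref{eq:gap} gives
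\[
g_{k+1}-g_k\le G^*-(\tau'-\psi(\tau'))+o(1).
\]
This forces $g_k\to-\infty$, which is impossible. Hence $\psi(\tau)\ge\alpha\tau$. Concavity and monotonicity then give $\psi\ge\psi_{\alpha,\tau}$, and Lemma~\ref{lem:L} completes the proof.
\end{proof}

\end{document}
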